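# STOCHASTIC APPROXIMATION UNDER DEPENDENT NOISES: A PROOF BY ONE SUMMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of Granichin's theorem on projected stochastic approximation with probing noises. The functions have smoothness $\beta\ge2$, and their mean gradient is coercive on a convex compact set. The measurement noises have bounded second moments and may be biased and dependent. Each probing noise is independent of the past estimates, the current measurement noise and the current random parameter of the function, taken together. That parameter is independent of the past estimates. One weighted telescoping sum then gives convergence with probability one for every positive gain, and the mean square rate $n^{-(\beta-1)/\beta}$ for gains above a sharp threshold. No martingale theorem and no lemma on recursive sequences is used. The original proof needs the gain and independence conditions too, and examples show that they cannot be dropped.

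## 1. INTRODUCTION

Let $f_\tau(\theta)$ be unknown functions indexed by a random parameter $\tau$ with mean $\bar\tau$, and let $\theta_*$ minimize $f_{\bar\tau}$. We wish to recover $\theta_*$ from values $y_n=f_{\tau_n}(x_n)+\xi_n$, where the errors $\xi_n$ need be neither centered nor independent. The point $x_n$ is the current estimate shifted by a random probing noise.

Polyak and Tsybakov [2] analyzed such algorithms for independent errors. Granichin [1] allowed dependent errors and a random parameter, and obtained both the mean square rate $n^{-(\beta-1)/\beta}$ and convergence with probability one. Later work on arbitrary noise includes [3,4].

The proof in [1] derives a conditional one-step inequality and then treats the two conclusions separately. The rate comes from a lemma on numerical sequences of Chung's type [5,6]. Convergence with probability one comes from two auxiliary supermartingales and two applications of Doob's convergence theorem. Today this second part is usually delegated to the Robbins–Siegmund theorem [7], as in [8], and that theorem itself rests on Doob's. The closest and most elementary general method known to us is that of Neri, Pischke and Powell [9]. It first estimates the means, then builds a supermartingale by adding conditional tail sums, and then applies Ville's inequality.

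Here the two parts become one. We multiply the one-step inequality by weights that grow like a power up to time $m$ and are constant afterwards, and we sum once. This bounds the mean square error at every bounded stopping time $\nu\ge m$. The choice $\nu=m$ gives the rate, and a first passage time gives convergence with probability one. No auxiliary process is built, and no convergence theorem or maximal inequality is quoted. The one-step inequality is also shorter than in [1], because compactness replaces the fourth order growth estimate used there.

The separate ingredients are known. The bias and variance calculation follows [1,2], and power weights are a standard way to prove Chung's lemma. The first passage argument is Kolmogorov's. The study of pointwise convergence through expectations at bounded stopping times is developed in [10]. Our contribution is the single estimate, obtained by capping the weights, that does the work of both the numerical lemma and the martingale theorem.

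The proof in [1] relies on a lower bound for the gain and on two independence properties that its statement does not spell out. We include them in the theorem. The last part of the paper shows that the assertion is false if any one of them is removed.

## 2. PROBLEM STATEMENT

Let $f_\tau:\Theta'\to\mathbb R$, $\Theta'\subset\mathbb R^N$, $\tau\in T$, be jointly measurable in the parameter and the argument. The observations are

$$y_n=f_{\tau_n}(x_n)+\xi_n,\qquad n=1,2,\dots,$$

where the random vectors $\tau_n\in T$ have a common distribution $\mathbb P_\tau$ with mean $\bar\tau$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product. The assumptions on the functions are those of [1], with positive constants $A,B,C,L,\delta,\Delta$.

1. Each $f_\tau$ is $\ell$ times continuously differentiable. With $\beta=\ell+\alpha$, $0<\alpha\le1$, its Taylor polynomial
$$Q_\tau(\theta,h)=\sum_{|j|\le\ell}\frac{1}{j!}D^jf_\tau(\theta)h^j$$
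satisfies $|f_\tau(x)-Q_\tau(\theta,x-\theta)|\le L|x-\theta|^\beta$ for $x,\theta\in\Theta'$. Here $j$ is a multi-index.

2. The set $\Theta\subset\Theta'$ is convex and compact, and lies at distance more than $\Delta$ from $\partial\Theta'$. The unique minimum point $\theta_*$ of $f_{\bar\tau}$ on $\Theta$ is interior to $\Theta$.

3. $\int(\theta-\theta_*,\nabla f_\tau(\theta))\,d\mathbb P_\tau\ge\delta|\theta-\theta_*|^2$ for $\theta\in\Theta$.

4. $|\nabla f_\tau(\theta)-\nabla f_\tau(\theta_*)|\le A|\theta-\theta_*|$ for $\theta\in\Theta$, $\tau\in T$.

5. $|f_\tau(\theta_*)|\le B$ and $|\nabla f_\tau(\theta_*)|\le C$ for $\tau\in T$.

Throughout, $p=(\beta-1)/\beta$.

## 3. MAIN RESULT

Let the probing noises $\zeta_n$ be i.i.d. with distribution $\mathbb P_\zeta$, and let $\mathcal P_\Theta$ be the projection onto $\Theta$. Starting from a fixed $\theta_0\in\Theta$, the algorithm of [1] is

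$$x_n=\theta_{n-1}+\phi_n(\zeta_n),\qquad \theta_n=\mathcal P_\Theta\big(\theta_{n-1}-y_n\psi_n(\zeta_n)\big).\tag{1}$$

It is understood that $x_n\in\Theta'$, so that $y_n$ is defined. For a gain $C_0>0$ and all $\theta\in\Theta$, $\tau\in T$, the $\mathbb R^N$-valued functions $\phi_n,\psi_n$ satisfy

$$\int Q_\tau(\theta,\phi_n(z))\,\psi_n(z)\,d\mathbb P_\zeta(z)=C_0n^{-1}\nabla f_\tau(\theta),\tag{2}$$

$$\int\psi_n\,d\mathbb P_\zeta=0,\quad \int|\psi_n|^2d\mathbb P_\zeta\le C_\psi n^{-1-p},\quad \int|\phi_n|^{2\beta}d\mathbb P_\zeta\le\Delta^{2\beta}n^{-1},\quad|\phi_n|\le A.\tag{3}$$

Put $\mathcal F_n=\sigma(\theta_0,\dots,\theta_n)$. A positive integer random variable $\nu$ is a stopping time if $\{\nu\ge n\}\in\mathcal F_{n-1}$ for all $n\ge1$.

**Theorem.** *Assume conditions 1–5, (2), (3), $\beta\ge2$ and $\mathbb E\xi_n^2\le\sigma^2$. Suppose that for each $n$*

*(a) $\zeta_n$ is independent of the vector $(\theta_0,\dots,\theta_{n-1},\tau_n,\xi_n)$;*

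*(b) $\tau_n$ is independent of $(\theta_0,\dots,\theta_{n-1})$.*

*Then $\theta_n\to\theta_*$ with probability one and in mean square. If $2\delta C_0>p$, then*

$$\sup_n\ n^{(\beta-1)/\beta}\,\mathbb E|\theta_n-\theta_*|^2<\infty.\tag{4}$$

*More generally, for any $C_0>0$ and any $q$ with $0<q\le p$ and $q<2\delta C_0$, there is a constant $M$ such that*

$$\mathbb E|\theta_\nu-\theta_*|^2\le Mm^{-q}\tag{5}$$

*for all integers $m\ge1$ and all bounded stopping times $\nu\ge m$.*

**Note.** Properties (a) and (b) are what is used in formulas (8)–(9) of [1], where conditional expectations are computed by integrating against $\mathbb P_\zeta$ and $\mathbb P_\tau$. They allow $\xi_n$ to depend on $\tau_n$ and on the whole past. The final recursion in [1] has the factor $1-\delta C_0/n$, so it yields (4) when $\delta C_0>p$. Our condition $2\delta C_0>p$ is weaker. The Legendre kernels of [2] are the standard example of (2)–(3), but no particular form of $\phi_n,\psi_n$ is needed.

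**Proof.** Write $u_n=\theta_n-\theta_*$, $V_n=|u_n|^2$ and $g_n=y_n\psi_n(\zeta_n)$. Fix $q$ as in the theorem, and fix $c$ with $q<c<2\delta C_0$.

*One step.* First, $|f_{\tau_n}(x_n)|\le G$ for some constant $G$. Indeed, conditions 4 and 5 bound $f_\tau$ on $\Theta$ uniformly in $\tau$. By condition 1 the polynomials $Q_\tau(\theta_*,\cdot)$ are then uniformly bounded on a ball. Their degree is at most $\ell$, so their coefficients are uniformly bounded. Condition 1 now bounds $f_\tau$ uniformly on every bounded subset of $\Theta'$, and all $x_n$ lie within distance $A$ of $\Theta$.

Hence, by (a) and (3),

$$\mathbb E|g_n|^2\le\mathbb E(G+|\xi_n|)^2\ \mathbb E|\psi_n(\zeta_n)|^2\le(G+\sigma)^2C_\psi n^{-1-p}.\tag{6}$$

By (a) we may average $g_n$ over $\zeta_n$ with $\theta_0,\dots,\theta_{n-1},\tau_n,\xi_n$ held fixed. The term containing $\xi_n$ vanishes, since $\psi_n$ has mean zero. The Taylor polynomial at $\theta_{n-1}$ contributes $C_0n^{-1}\nabla f_{\tau_n}(\theta_{n-1})$, by (2). By the Cauchy–Schwarz inequality and (3), the Taylor remainder contributes a vector of length at most

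$$L\int|\phi_n|^\beta|\psi_n|\,d\mathbb P_\zeta\le Rn^{-1-p/2},\qquad R=L\Delta^\beta C_\psi^{1/2}.$$

Next average over $\tau_n$, using (b) and condition 3, and complete the square:

$$2\,\mathbb E\{(u_{n-1},g_n)\mid\mathcal F_{n-1}\}\ \ge\ \frac{2\delta C_0}{n}V_{n-1}-\frac{2R|u_{n-1}|}{n^{1+p/2}}\ \ge\ \frac cnV_{n-1}-\frac{R^2n^{-1-p}}{2\delta C_0-c}.\tag{7}$$

Projection onto $\Theta$ does not increase the distance to $\theta_*$, so $V_n\le V_{n-1}-2(u_{n-1},g_n)+|g_n|^2$. Together with (6), (7) and $q\le p$, this gives, for every event $H\in\mathcal F_{n-1}$,

$$\mathbb E\big\{\mathbf 1_H\big(V_n-(1-c/n)V_{n-1}\big)\big\}\le Kn^{-1-q},\tag{8}$$

where $K=(G+\sigma)^2C_\psi+R^2/(2\delta C_0-c)$.

*The summation.* Given $m$, put

$$w_n=\min\{n+1,m\}^c .$$

Since $w_n/w_{n-1}\le(1+1/n)^c\le e^{c/n}$ and $1-c/n\le e^{-c/n}$, we have $(1-c/n)w_n\le w_{n-1}$. Let $\nu\ge m$ be a bounded stopping time. Then $w_0=1$ and $w_\nu=m^c$. Telescoping, and applying (8) with $H=\{\nu\ge n\}$, we get

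$$
\begin{aligned}
m^c\,\mathbb EV_\nu&=V_0+\sum_{n\ge1}\mathbb E\big\{\mathbf 1_{\{\nu\ge n\}}(w_nV_n-w_{n-1}V_{n-1})\big\}\\
&\le V_0+K\sum_{n\ge1}w_nn^{-1-q}\\
&\le V_0+2^cK\sum_{n\le m}n^{c-q-1}+Km^c\sum_{n>m}n^{-1-q}\ \le\ Mm^{c-q}.
\end{aligned}
$$

The last inequality holds with $M$ independent of $m$ and $\nu$, because $c>q>0$. This is (5).

*Two choices of $\nu$.* Taking $\nu=m$ gives mean square convergence. If $2\delta C_0>p$, we may take $q=p$, which gives (4).

Now fix $\varepsilon>0$ and $k\ge m$. Let $\nu$ be the first $n\in[m,k]$ with $V_n>\varepsilon$, or $k$ if there is none. Then

$$\varepsilon\,\mathbb P\Big\{\max_{m\le n\le k}V_n>\varepsilon\Big\}\le\mathbb EV_\nu\le Mm^{-q}.$$

Letting $k\to\infty$ and then $m\to\infty$, we find $\mathbb P\{\limsup V_n>\varepsilon\}=0$ for every $\varepsilon>0$. Thus $\theta_n\to\theta_*$ with probability one. ∎

## 4. QUADRATIC FUNCTIONS WITH DEPENDENT NOISE

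The examples below play no part in the proof. They show that the three conditions left implicit in [1] cannot be omitted.

Let $\Theta'=\mathbb R$, $\Theta=[-1,1]$ and $f_\tau(\theta)=\frac12(\theta-\tau)^2$, with $|\tau|\le\frac12$ and $\bar\tau=0$. Let the $\zeta_n$ be independent symmetric signs, and put

$$h_n=n^{-1/(2\beta)},\qquad\phi_n(z)=h_nz,\qquad\psi_n(z)=\frac{C_0z}{nh_n}.$$

Conditions 1–5, (2) and (3) hold for every $\beta\ge2$, with $\theta_*=0$ and $\delta=1$. In each example the noises are bounded and $\zeta_n$ is independent of $(\xi_1,\dots,\xi_n,\tau_1,\dots,\tau_n)$, as the statement in [1] requires.

*The gain.* Let $2C_0\le p$, $\tau_n=0$, $\theta_0=1$ and

$$\xi_n=1-|\theta_{n-1}|-\tfrac12(\theta_{n-1}^2+h_n^2).$$

Then (a) and (b) hold, and

$$\theta_n=\Big(1-\frac{C_0}{n}\Big)\theta_{n-1}-\frac{C_0}{nh_n}(1-|\theta_{n-1}|)\zeta_n,$$

since the right side already lies in $[-1,1]$. Put $\pi_n=\prod_{k\le n}(1-C_0/k)^2\asymp n^{-2C_0}$ and $s_k=\mathbb E(1-|\theta_{k-1}|)^2$. The theorem gives $s_k\to1$. Squaring, taking expectations and iterating, we obtain

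$$\mathbb E\theta_n^2=\pi_n\Big(1+C_0^2\sum_{k\le n}s_kk^{-1-p}\pi_k^{-1}\Big).$$

So $n^p\,\mathbb E\theta_n^2$ grows at least like $n^{p-2C_0}$ if $2C_0<p$, and like $\log n$ if $2C_0=p$. The threshold for (4) is therefore sharp.

*Property (a).* Let $\tau_n=0$ and $\xi_n=3\zeta_1\zeta_n$. Reversing all the signs $\zeta_k$ preserves their joint law and leaves every $\xi_k$ unchanged. Hence each $\zeta_n$ is independent of the entire sequence of measurement noises. But $0\le f_0(x_n)\le2$, so $\zeta_1y_n\psi_n(\zeta_n)\ge C_0/n$. The estimates therefore move to the endpoint $-\zeta_1$ and stay there, whatever the gain.

*Property (b).* Let $\xi_n=0$ and $\tau_n=\tau_1$ for all $n$, where $\tau_1=\pm\frac12$ with equal probabilities, independently of the probing noises. The $\tau_n$ are identically distributed and (a) holds. The theorem, applied conditionally on $\tau_1$ to the single function $f_{\tau_1}$, gives $\theta_n\to\tau_1\ne\theta_*$ with probability one.
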